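# An Inertial Subgradient Extragradient Method for a Variational Inequality and Infinitely Many Demimetric Mappings with Unknown Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of a monotone Lipschitz variational inequality and the fixed point problems of a sequence of $k_i$-demimetric mappings $T_i$ in a Hilbert space. Assuming that such a solution exists and that each $I-T_i$ is demiclosed at zero, we give a method that converges strongly to the common solution nearest to a given point. Each iteration evaluates finitely many mappings. The method uses no information about the constants $k_i$, which may tend to $1$ at any speed, and it comes with explicit residual estimates.

We also determine the cost of not knowing the constants, for deterministic methods in infinite dimensions. Take $m$ mappings, a starting point within distance $R$ of a solution, and a tolerance $\varepsilon\le R/40$ for the normalized residuals. With known constants, the optimal number of evaluations has order $mR^2/\varepsilon^2$. With unknown constants that may be close to $1$, it has order $m^3R^2/\varepsilon^2$, up to a factor logarithmic in $1/\min_i(1-k_i)$. Our inner procedure attains this bound, and for large $m$ a logarithmic factor is necessary.

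*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 90C60.

*Keywords.* Subgradient extragradient method; Variational inequality; Demimetric mapping; Strong convergence; Oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We call $G:H\to H$ *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y$, and *$L$-Lipschitz* if $\|Gx-Gy\|\le L\|x-y\|$ for all $x,y$. The variational inequality asks for

$$x\in C\quad\text{with}\quad\langle Gx,y-x\rangle\ge0\quad\text{for all }y\in C,$$

and its solution set is written $VI(C,G)$. Following Takahashi [17], a mapping $T:H\to H$ with nonempty fixed point set $F(T)$ is *$k$-demimetric*, where $k<1$, if

$$\langle x-q,x-Tx\rangle\ge\frac{1-k}{2}\|x-Tx\|^2\qquad(x\in H,\ q\in F(T)).\tag{1}$$

Given $k_i$-demimetric mappings $T_1,T_2,\dots$, we look for a point of

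$$\Gamma:=VI(C,G)\cap\bigcap_{i\ge1}F(T_i).$$

The subgradient extragradient method of Censor, Gibali and Reich [6] modifies the method of Korpelevich [9] so that its second projection is onto a half-space. Kraikaew and Saejung [10] made it strongly convergent by adding the anchor of Halpern [7]. Infinite families of demimetric mappings were treated by Komiya and Takahashi [8] and by Song [16]. Ugwunnadi, Motsa, Khan and Abbas joined these lines of work in the following result.

**Theorem 1.1** ([18, Theorem 3.1]). *Let $G$ be monotone and $L$-Lipschitz, $0<\tau<1/L$, each $I-T_i$ demiclosed at zero, and $\Gamma\ne\emptyset$. Let $\gamma_i>0$ with $\sum_i\gamma_i=1$, and define*

$$\begin{cases}w_n=x_n+\theta_n(x_{n-1}-x_n),\qquad y_n=P_C(w_n-\tau Gw_n),\\ Q_n=\{x:\langle w_n-\tau Gw_n-y_n,x-y_n\rangle\le0\},\qquad z_n=P_{Q_n}(w_n-\tau Gy_n),\\ v_n=(1-\lambda_n)z_n+\lambda_n\sum_{i=1}^\infty\gamma_iT_iz_n,\\ x_{n+1}=\alpha_nx_n+\beta_nv_n+(1-\alpha_n-\beta_n)u.\end{cases}\tag{2}$$

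*Suppose that $0<a\le\theta_n<\beta_n\le\frac12$, that $\alpha_n$ stays in a compact subset of $(0,1)$, and that $1-\alpha_n-\beta_n$ tends to $0$ and has divergent sum. Suppose also that $k:=\sup_ik_i<1$ and $0<\inf_n\lambda_n\le\sup_n\lambda_n\le1-k$. Then $x_n\to P_\Gamma u$.*

We have written out the last hypothesis because the proof in [18] uses it. Scheme (2) thus needs a known bound below $1$ for all the constants. It also evaluates infinitely many mappings in each step, and it comes with no rate.

If every $k_i$ is known, the uniform bound can be avoided by relaxing each $T_i$ separately. Recent work on infinite families, such as [3], starts from operators whose relaxation properties are given. Rates are available for Halpern iterations under error bounds [2] and for $W$-mapping systems [20]. Optimal residual rates are known for one nonexpansive mapping [11, 14] and for one monotone variational inequality [4]. We know of no strong convergence theorem for a family whose constants are both unknown and not bounded away from $1$, and of no complexity theory for unknown constants.

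This paper supplies both. Put

$$\kappa_i:=\min\Big\{1,\frac{1-k_i}{2}\Big\}.$$

We measure the error for $T_i$ by the *normalized residual* $\kappa_i\|x-T_ix\|$. By (1), it is at most $d(x,F(T_i))$.

Theorem 3.3 obtains the conclusion of Theorem 1.1 for a new iteration, with arbitrary unknown $k_i<1$, arbitrary $\theta_n\in[0,1]$ and finitely many evaluations per step. Corollary 3.4 gives a rate for all the residuals at once, provided that $\sum_i\gamma_i\log^+(\gamma_i/\kappa_i)<\infty$. This condition always holds in the setting of Theorem 1.1.

Theorem 4.1 concerns deterministic methods in an infinite-dimensional space. Let $d(u,\Gamma)\le R$, and prescribe tolerances $\varepsilon_1\le\dots\le\varepsilon_m\le R/40$ for the normalized residuals of $m$ mappings. The optimal number of evaluations then has order

$$R^2\Big(\max_{i\le m}\frac{\sqrt i}{\varepsilon_i}\Big)^2\ \text{ with known constants},\qquad R^2\Big(\sum_{i\le m}\frac{\sqrt i}{\varepsilon_i}\Big)^2\ \text{ with unknown constants}.$$

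The second formula holds on the classes specified in Section 4, up to a logarithmic factor. We show that this factor is necessary when the tolerances are equal and $m$ is large. The lower bounds concern the class of demimetric mappings; we do not claim them for subclasses such as nonexpansive mappings.

Several ingredients are classical. Steps of prescribed length come from the subgradient method [15] and the perceptron [13]. Counting steps through the decrease of a squared distance goes back to relaxation methods [1], and doubling an unknown parameter is a standard device. The backward inertial term is taken from [18]. The lower bounds use resisting oracles in the sense of [12], and a price of adaptivity was studied for stochastic optimization in [5]. The new elements are the rule that learns one threshold for each mapping and the hard problems of Section 4.

## 2. Preliminaries

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. It satisfies $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$. The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. We put $\log_2^+t=\max\{0,\log_2t\}$.

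If $T$ is demimetric, then $F(T)$ is the set of all $q$ satisfying the inequality in (1) for every $x$. Hence it is closed and convex. So is $VI(C,G)$ when $G$ is monotone and Lipschitz.

**Lemma 2.1** ([6, 10]). *Let $G:H\to H$ be monotone and $L$-Lipschitz, and let $0<\tau<1/L$. For $z\in H$ put*

$$y=P_C(z-\tau Gz),\quad Q=\{x:\langle z-\tau Gz-y,x-y\rangle\le0\},\quad z^+=P_Q(z-\tau Gy).\tag{3}$$

(i) *For $q\in VI(C,G)$ we have $\|z^+-q\|^2\le\|z-q\|^2-(1-\tau L)\|z-y\|^2$.*

(ii) *If $z_n\rightharpoonup q$ and $z_n-P_C(z_n-\tau Gz_n)\to0$, then $q\in VI(C,G)$.*

The next lemma is a two-step form of a lemma of Xu [19].

**Lemma 2.2.** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing with $\sum\alpha_n=\infty$, and let $\limsup s_n\le0$. If $a_n\ge0$ and*

$$a_{n+1}\le(1-\alpha_n)\max\{a_n,a_{n-1}\}+\alpha_ns_n,$$

*then $a_n\to0$.*

*Proof.* Fix $\delta>0$ and put $b_n=\max\{a_n-\delta,a_{n-1}-\delta,0\}$. For large $n$ we have $a_{n+1}-\delta\le(1-\alpha_n)b_n$. This gives $b_{n+1}\le b_n$, and then $b_{n+2}\le(1-\alpha_{n+1})b_n$. Since $\{\alpha_n\}$ is nonincreasing, its sum over every second index diverges. Thus $b_n\to0$ and $\limsup a_n\le\delta$. $\square$

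The remaining two lemmas are used for the lower bounds.

**Lemma 2.3.** *Let $p\in H$ and $\kappa\in(0,1]$. Let $z_1,\dots,z_s$ be distinct points and $g_1,\dots,g_s$ nonzero vectors with $\langle g_t,z_t-p\rangle\ge\kappa\|g_t\|^2$. Then there is a Lipschitz $(1-2\kappa)$-demimetric mapping $T$ such that $F(T)=\{p\}$, $I-T$ is demiclosed at zero, and $z_t-Tz_t=g_t$ for all $t$.*

*Proof.* Put $\beta_t=\langle g_t,z_t-p\rangle>0$. Choose $\delta>0$ so that the closed balls $B_t$ with centres $z_t$ and radius $\delta$ are disjoint and $\langle g_t,x-p\rangle\ge\beta_t/2$ on $B_t$. With $\phi_t(x)=\max\{0,1-\|x-z_t\|/\delta\}$, define

$$x-Tx=\Big(1-\sum_t\phi_t(x)\Big)(x-p)+\sum_t\phi_t(x)\frac{\langle g_t,x-p\rangle}{\beta_t}\,g_t .$$

This mapping is Lipschitz and takes the required values.

For fixed $x$, the set $\{g:\langle g,x-p\rangle\ge\kappa\|g\|^2\}$ is convex. It contains $x-p$ and each vector $\beta_t^{-1}\langle g_t,x-p\rangle g_t$, so it contains $x-Tx$.

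On $B_t$ we have $\langle g_t,x-Tx\rangle\ge\frac12\min\{\beta_t,\|g_t\|^2\}>0$, while $x-Tx=x-p$ outside the balls. Hence $F(T)=\{p\}$, and $x_n-Tx_n\to0$ forces $x_n\to p$. $\square$

**Lemma 2.4.** *Let $\Delta$ be a nonempty compact convex subset of a finite-dimensional subspace $Y$. Let $x\in H$, let $a\in Y$ with $\|a\|\le1$, and let $f$ be a unit vector orthogonal to $Y$ and to $x$. There is a unit vector $d$ such that, for all $q\in\Delta$ and $\xi\in Y^\perp$,*

$$\langle d,x-q-\xi\rangle\ge\tfrac25\big(\langle a,q-P_\Delta x\rangle+\langle f,\xi\rangle\big)$$

*whenever the right-hand side is nonnegative.*

*Proof.* Let $\bar x=P_\Delta x=P_\Delta P_Yx$ and $b=P_Yx-\bar x$. Put $\hat b=b/\|b\|$, or $\hat b=0$ if $b=0$. For $q\in\Delta$,

$$\langle\hat b,x-q\rangle\ge\|b\|,\qquad\langle a,x-q\rangle\le\|b\|+\langle a,\bar x-q\rangle.$$

So $d'=\hat b-a-f$ satisfies $\langle d',x-q-\xi\rangle\ge\langle a,q-\bar x\rangle+\langle f,\xi\rangle$. Since $1\le\|d'\|\le\sqrt5<\frac52$, we can take $d=d'/\|d'\|$. $\square$

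## 3. Main Results

We make the following assumptions. The family may be finite or countably infinite.

- **(A1)** $G:H\to H$ is monotone and $L$-Lipschitz, and $0<\tau<1/L$.
- **(A2)** Each $T_i:H\to H$ is $k_i$-demimetric for some $k_i<1$, and $\Gamma\neq\emptyset$.
- **(A3)** The weights satisfy $\gamma_i>0$ and $\sum_i\gamma_i\le1$.

Without $k_i$, we cannot tell whether $\|z-T_iz\|$ is large or small. We therefore compare it with a threshold $t_i$, and move a prescribed distance when the threshold is exceeded. If this happens too often, we learn that the threshold was too low and double it.

**Procedure 3.1.** The input is $w\in H$, $D>0$ and an integer $N\ge1$. Put

$$h_i=D\sqrt{i/N},\qquad J=\{i:i\le\gamma_iN\},\qquad t_i=h_i/\gamma_i\quad(i\in J).$$

*Step 1.* Set $z=w$, $c=0$ and $c_i=0$ for $i\in J$. The thresholds keep their current values.

*Step 2.* Compute $y$ from (3). If $\|z-y\|>h_1$, replace $z$ by the point $z^+$ of (3) and repeat Step 2.

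*Step 3.* Evaluate $T_iz$ for $i\in J$ in increasing order, stopping at the first $i$ with $\|z-T_iz\|>t_i$. If there is none, return $\Pi(w,D,N):=z$.

*Step 4.* Replace $z$ by

$$z-h_i\frac{z-T_iz}{\|z-T_iz\|},$$

and add $i$ to both $c$ and $c_i$. If now $c_i\ge\gamma_iN$, double $t_i$ and set $c_i=0$. Go to Step 1 if $c\ge2N$, and to Step 2 otherwise.

The constants $k_i$ do not occur in the procedure, and $J\subset\{1,\dots,N\}$.

**Proposition 3.2.** *Assume (A1)–(A3), let $\rho\ge d(w,\Gamma)$, and put*

$$A=3+\frac{\rho^2}{D^2},\qquad M=5+4\log_2A+4\sum_{i\in J}\gamma_i\log_2^+\frac{\gamma_i}{\kappa_i}.$$

*Then Procedure 3.1 stops, and $v=\Pi(w,D,N)$ has the following properties.*

(i) *$\|v-q\|^2\le\|w-q\|^2+3D^2$ for all $q\in\Gamma$.*

(ii) *$\|v-P_C(v-\tau Gv)\|\le D/\sqrt N$, and for every $i$, whether or not $i\in J$,*

$$\kappa_i\|v-T_iv\|\le\frac{AD}{\gamma_i}\sqrt{\frac iN}.$$

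(iii) *The procedure makes at most $3MN$ evaluations of the $T_i$, and at most $6AMN/(1-\tau L)$ evaluations of $G$, $P_C$ and the $T_i$ together.*

*Proof.* A *cycle* begins at each execution of Step 1. An execution of Step 4 with index $i$ is a *move of weight $i$*. Since $i\le N$, we always have $c<3N$.

Let $q\in\Gamma$. By (1), a move with index $i$ and current threshold $t_i$ increases $\|z-q\|^2$ by at most $h_i^2-2h_i\kappa_it_i$, and $h_i^2=D^2i/N$. Together with Lemma 2.1(i), this shows that at every moment of a cycle

$$\|z-q\|^2+(1-\tau L)h_1^2\,s+2\sum_{\text{moves}}h_i\kappa_it_i\le\|w-q\|^2+3D^2.\tag{4}$$

Here $s$ is the number of extragradient steps made so far in the cycle. The sum runs over the moves of the cycle, each with the threshold in force when it was made.

Inequality (4) gives (i). From now on take $q=P_\Gamma w$, so that its right-hand side is at most $AD^2$. Then $s\le AN/(1-\tau L)$, and every cycle is finite.

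*The thresholds stay small.* The moves with index $i$ in a cycle split into *batches*. A batch is *finished* when $t_i$ is doubled, and the threshold is constant within a batch. A finished batch with threshold $t$ has at least $\gamma_iN/i=\gamma_iD^2/h_i^2$ moves. By (4),

$$2h_i\kappa_it\cdot\gamma_iD^2/h_i^2\le AD^2,$$

that is, $\kappa_i(2t)\le Ah_i/\gamma_i$. The initial threshold satisfies $\kappa_it_i\le h_i/\gamma_i$. Hence at all times

$$\kappa_it_i\le Ah_i/\gamma_i.\tag{5}$$

*The number of cycles.* Call a move *deep* if $\kappa_it_i\ge Ah_i$, and *shallow* otherwise. A deep move contributes at least $2AD^2i/N$ to the left-hand side of (4). So the deep moves of a cycle have total weight at most $N/2$.

The unfinished batches of a cycle have total weight at most $\sum_i\gamma_iN\le N$. Thus a cycle that ends with $c\ge2N$ contains finished batches of shallow moves of total weight at least $N/2$.

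A finished batch with index $i$ has weight less than $\gamma_iN+i\le2\gamma_iN$. Each threshold value $2^\ell h_i/\gamma_i$, $\ell\ge0$, belongs to at most one finished batch in the whole run. That batch is shallow only if $2^\ell<A\gamma_i/\kappa_i$. The total weight of all finished shallow batches is therefore at most

$$2N\sum_{i\in J}\gamma_i\Big(1+\log_2A+\log_2^+\frac{\gamma_i}{\kappa_i}\Big)\le\frac N2(M-1).$$

Consequently at most $M-1$ cycles end with $c\ge2N$. The procedure stops, after at most $M$ cycles.

*Proof of (ii).* The first estimate is the test in Step 2. For $i\in J$, the second follows from Step 3 and (5). If $i\notin J$, then $h_i/\gamma_i>D/\sqrt{\gamma_i}\ge D$, so (1) and (4) give

$$\kappa_i\|v-T_iv\|\le\|v-q\|\le\sqrt A\,D\le Ah_i/\gamma_i.$$

*Proof of (iii).* An execution of Step 3 that stops at $i$ costs at most $i$ evaluations. The last execution costs at most $N$ and occurs when $c<2N$. So a cycle contains at most $3N$ evaluations of the $T_i$ and at most $3N$ executions of Step 3.

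Each execution of Step 3 is preceded by one evaluation of $G$ and one of $P_C$. Each extragradient step costs three evaluations. The total for a cycle is at most

$$9N+\frac{3AN}{1-\tau L}\le\frac{6AN}{1-\tau L}.\qquad\square$$

**Theorem 3.3.** *Assume (A1)–(A3), and let each $I-T_i$ be demiclosed at zero. For $u,x_0,x_1\in H$ define*

$$\begin{cases}w_n=x_n+\theta_n(x_{n-1}-x_n),\\ v_n=\Pi(w_n,D_n,N_n),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)v_n,\qquad n\ge1,\end{cases}\tag{6}$$

*where $D_n>0$, the $N_n$ are positive integers, and*

- **(C1)** *$\theta_n\in[0,1]$;*
- **(C2)** *$\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- **(C3)** *$D_n^2/\alpha_n\to0$ and $N_nD_n^2\to\infty$.*

*Then each iteration makes finitely many evaluations, and $\{x_n\}$ and $\{v_n\}$ converge strongly to $p=P_\Gamma u$. Moreover, with*

$$\rho^2=\max\Big\{\|x_0-p\|^2,\ \|x_1-p\|^2,\ \|u-p\|^2+3\sup_nD_n^2/\alpha_n\Big\},$$

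*we have, for all $n$ and $i$,*

$$\|v_n-P_C(v_n-\tau Gv_n)\|\le\frac{D_n}{\sqrt{N_n}},\qquad\kappa_i\|v_n-T_iv_n\|\le\Big(3D_n+\frac{\rho^2}{D_n}\Big)\frac1{\gamma_i}\sqrt{\frac i{N_n}}.\tag{7}$$

*Proof.* Put $a_n=\|x_n-p\|^2$. By convexity and Proposition 3.2(i),

$$\|w_n-p\|^2\le\max\{a_n,a_{n-1}\},\qquad\|v_n-p\|^2\le\max\{a_n,a_{n-1}\}+3D_n^2.\tag{8}$$

It follows that

$$a_{n+1}\le(1-\alpha_n)\max\{a_n,a_{n-1}\}+\alpha_n\big(\|u-p\|^2+3D_n^2/\alpha_n\big).$$

By induction, $a_n\le\rho^2$ for all $n$. Thus $d(w_n,\Gamma)\le\rho$, and Proposition 3.2(ii) gives (7).

By (C2) and (C3), both bounds in (7) tend to $0$ for each fixed $i$. The sequence $\{v_n\}$ is bounded. Lemma 2.1(ii) and demiclosedness show that its weak cluster points lie in $\Gamma$. Since $x_{n+1}-v_n=\alpha_n(u-v_n)\to0$ and $p=P_\Gamma u$, we obtain

$$\limsup_{n\to\infty}\langle u-p,x_{n+1}-p\rangle\le0.$$

Finally, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and (8) yield

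$$a_{n+1}\le(1-\alpha_n)\max\{a_n,a_{n-1}\}+\alpha_n\Big(\frac{3D_n^2}{\alpha_n}+2\langle u-p,x_{n+1}-p\rangle\Big).$$

Lemma 2.2 gives $x_n\to p$, and hence $v_n\to p$. $\square$

**Corollary 3.4.** *In Theorem 3.3 take $N_n=2^n$, $D_n=n^{-1/4}$ and $\alpha_n=(n+1)^{-1/4}$. Suppose that*

$$K:=\sum_i\gamma_i\log_2^+(\gamma_i/\kappa_i)<\infty.$$

*Let $v$ be the latest $v_n$ available after a total of $\nu$ evaluations of $G$, $P_C$ and the $T_i$, where $\nu$ is large enough for $v_1$ to be available. Then*

$$\max\Big\{\|v-P_C(v-\tau Gv)\|,\ \sup_i\frac{\gamma_i\kappa_i}{\sqrt i}\|v-T_iv\|\Big\}\le B\sqrt{1+K}\,\frac{\ln\nu}{\sqrt\nu},$$

*where $B$ depends only on $\rho$ and $\tau L$.*

*Proof.* Let $v=v_n$, and note that $\nu\ge2$. The constants $B_j$ below depend only on $\rho$ and $\tau L$. By (7), the left-hand side is at most $B_1n^{1/4}2^{-n/2}$.

In iteration $j$ we have $A=3+\rho^2\sqrt j$ and $M\le B_2(1+K)j$. Iteration $n+1$ is not complete, so Proposition 3.2(iii) gives $\nu\le B_3(1+K)n^{3/2}2^n$. The left-hand side is therefore at most $B_4\sqrt{1+K}\,n/\sqrt\nu$. This proves the claim if $n\le2\log_2\nu$.

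If $n>2\log_2\nu$, then $n^{1/4}2^{-n/2}\le2^{-n/4}\le\nu^{-1/2}$. $\square$

For comparison, we record what the same order of inspection gives when the constants are known.

**Proposition 3.5.** *Assume (A1) and (A2), let $\rho\ge d(w,\Gamma)$, and let $0<\varepsilon_1\le\dots\le\varepsilon_m$. Starting from $z=w$, repeat the following:*

- *perform Step 2 with $\varepsilon_1$ in place of $h_1$;*
- *find the first $i\le m$ with $\kappa_i\|z-T_iz\|>\varepsilon_i$, and stop if there is none;*
- *replace $z$ by $z-\kappa_i(z-T_iz)$.*

*This process stops after at most $m+\rho^2\max_{i\le m}i/\varepsilon_i^2$ evaluations of the $T_i$.*

*Proof.* Let $q=P_\Gamma w$. An extragradient step lowers $\|z-q\|^2$ by at least $(1-\tau L)\varepsilon_1^2$. By (1), a step with index $i$ lowers it by at least $\varepsilon_i^2$. Such a step costs $i\le\varepsilon_i^2\max_jj/\varepsilon_j^2$ evaluations. The total decrease is at most $\rho^2$, and the last inspection costs $m$ evaluations. $\square$

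**Remark 3.6.**

(i) Strong convergence in Theorem 3.3 does not require $K<\infty$.

(ii) With $\gamma_i$ proportional to $i^{-1-\delta}$, $\delta>0$, we have $K<\infty$ whenever $1/\kappa_i$ grows at most polynomially. Corollary 3.4 then gives $\kappa_i\|v-T_iv\|=O(i^{3/2+\delta}\nu^{-1/2}\ln\nu)$, uniformly in $i$.

(iii) The factor $\ln\nu$ comes from letting $D_n\to0$, which we use to obtain strong convergence. It is absent when a fixed accuracy is requested, as in the next section.

## 4. Lower Bounds

In this section $H$ is infinite-dimensional. Fix $u\in H$, $R>0$ and tolerances $0<\varepsilon_1\le\dots\le\varepsilon_m\le R/40$.

A *problem* consists of $C$, $G$, mappings $T_1,\dots,T_m$ and constants $k_1,\dots,k_m$ satisfying (A1) and (A2), with each $I-T_i$ demiclosed at zero and $d(u,\Gamma)\le R$. To *solve* it is to produce a point $v$ with

$$\kappa_i\|v-T_iv\|\le\varepsilon_i\qquad(1\le i\le m).$$

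A *method* is a deterministic rule that knows $u$, $R$, the tolerances, $C$ and $G$. It makes successive queries $(i,x)$, each answered by $x-T_ix$, and then produces $v$. Queries and output may depend on earlier answers in any way. The method is *informed* if it is also given the $k_i$, and *blind* otherwise. Put

$$S=\sum_{i=1}^m\frac{\sqrt i}{\varepsilon_i},\qquad\gamma_i=\frac{\sqrt i}{\varepsilon_iS}.$$

Let $\mathcal N_0$ be the least $n$ such that some informed method solves every problem with at most $n$ queries. For $\Lambda\ge1$, let $\mathcal N(\Lambda)$ be the corresponding number for blind methods on the problems with $\kappa_i\ge\gamma_i/\Lambda$ for all $i$.

**Theorem 4.1.** *In this setting the following hold.*

(i) *$\big|\mathcal N_0-R^2\max_{i\le m}i/\varepsilon_i^2\big|\le m$.*

(ii) *For every $\Lambda\ge1$,*

$$\frac{R^2S^2}{1000}\le\mathcal N(\Lambda)\le663\,(1+\log_2\Lambda)\,R^2S^2.$$

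*The upper bound is attained by Procedure 3.1, which does not use $\Lambda$.*

(iii) *Suppose that all tolerances equal $\varepsilon$, that $E\ge1$ is an integer, and that $m\ge128E\ln(mR/\varepsilon)$. Then*

$$\mathcal N(4^E)\ge\frac{E\,m^3R^2}{5000\,\varepsilon^2}.$$

For equal tolerances, $\frac23m^{3/2}\le\varepsilon S\le m^{3/2}$. So in case (iii), $\mathcal N(\Lambda)$ has exact order $m^3(R/\varepsilon)^2\log\Lambda$ for $\Lambda=4^E$, whereas $\mathcal N_0$ has order $m(R/\varepsilon)^2$.

*Proof.* **Upper bounds.** The upper bound in (i) is Proposition 3.5.

For (ii), take $v=\Pi(u,R,N)$ with $N=\lceil16R^2S^2\rceil\le17R^2S^2$. In Proposition 3.2 we have $A=4$ and $M\le13+4\log_2\Lambda$. Hence

$$\kappa_i\|v-T_iv\|\le\frac{4R}{\gamma_i}\sqrt{\frac iN}\le\varepsilon_i,$$

and the number of queries is at most $3MN\le663(1+\log_2\Lambda)R^2S^2$. This $v$ also satisfies $\|v-P_C(v-\tau Gv)\|\le\varepsilon_1$.

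**Common setting for the lower bounds.** We take $u=0$, $C=H$ and $G=0$. Consider a method that stops after at most $n$ queries and never repeats a query. We invent answers to its queries, and then add at most $m$ queries of our own at its output $v$. Afterwards we choose a point $p$ and numbers $\kappa_i\in(0,1]$ such that $\|p\|\le R$ and every answer $g$ assigned to a pair $(i,x)$ satisfies

$$g\ne0,\qquad\langle g,x-p\rangle\ge\kappa_i\|g\|^2.\tag{9}$$

Lemma 2.3 then produces a problem with $\Gamma=\{p\}$ on which the method receives exactly these answers.

Each construction uses a finite-dimensional subspace $Y$. A *new vector at $x$* is a unit vector $f$ orthogonal to $Y$, to $x$ and to all earlier new vectors. Each new vector receives a coefficient $\sigma(f)>0$, and $p$ will have the form

$$p=q+\xi,\qquad q\in Y,\quad\xi=\sum_f\sigma(f)f.$$

A *plain answer of size $\sigma$* at $x$ is $g=-\sigma f$, where $f$ is new at $x$ and $\sigma(f)=\sigma$. It satisfies $\langle g,x-p\rangle=\|g\|^2$, so (9) holds for every $\kappa_i\le1$.

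**Lower bound in (i).** Take $Y=\{0\}$ and all $\kappa_i=1$. Fix $\ell\le m$ and suppose that $n<\ell(R^2/\varepsilon_\ell^2-1)$. Choose $\sigma>\varepsilon_\ell$ and $\eta>0$ with

$$\sigma^2(n/\ell+1)+(n+m)\eta^2\le R^2.$$

All answers are plain. The size is $\sigma$ when the query completes the list of indices $1,\dots,\ell$ at its point, and $\eta$ otherwise. We complete this list at $v$.

There are at most $n/\ell+1$ answers of size $\sigma$, so $\|p\|\le R$. For some $j\le\ell$ we have $\|v-T_jv\|=\sigma>\varepsilon_j$, and the method fails. Thus $\mathcal N_0\ge\ell R^2/\varepsilon_\ell^2-\ell$ for every $\ell\le m$.

**Lower bound in (ii).** Suppose that $n\le R^2S^2/1000$. Let $e_1,\dots,e_m$ be orthonormal, let $Y$ be their span, and let $\Delta=\operatorname{conv}\{\frac R2e_j\}$. Write

$$P_\Delta x=\frac R2\sum_j\pi_j(x)e_j,\qquad\pi_j\ge0,\quad\sum_j\pi_j=1.$$

For every $x$ there is $\ell=\ell(x)\le m$ with

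$$\sum_{i\le\ell}\pi_i\varepsilon_i\le\ell^{3/2}/S.\tag{10}$$

Otherwise, summation by parts with $1/\varepsilon_{m+1}:=0$ would give

$$1=\sum_{\ell=1}^m\Big(\frac1{\varepsilon_\ell}-\frac1{\varepsilon_{\ell+1}}\Big)\sum_{i\le\ell}\pi_i\varepsilon_i>\frac1S\sum_{\ell=1}^m\frac{\ell^{3/2}-(\ell-1)^{3/2}}{\varepsilon_\ell}\ge\frac1S\sum_{\ell=1}^m\frac{\sqrt\ell}{\varepsilon_\ell}=1.$$

Fix such an $\ell(x)$ for each $x$. By (10), the set

$$J(x)=\{i\le\ell:\pi_i\varepsilon_i\le2\sqrt\ell/S\}$$

has at least $\ell/2$ elements.

A query $(i,x)$ receives a plain answer of size $1/S$, unless $i$ is the last element of $J(x)$ to be asked at $x$. In that case, take $f$ new at $x$ and set $\sigma(f)=15\sqrt\ell/S$. Obtain $d$ from Lemma 2.4 with $a=(10\varepsilon_i/R)e_i$, and give the *special answer* $g=2\varepsilon_id$.

At the end we ask the remaining indices of $J(v)$ at $v$. Let $j$ be the index with the special answer at $v$. Put

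$$q=\tfrac R2e_j,\qquad\kappa_j=1,\qquad\kappa_i=\gamma_i\quad(i\ne j).$$

For a special answer at $(i,x)$ we have

$$\langle a,q-P_\Delta x\rangle+\sigma(f)=5\varepsilon_i(\mathbf 1_{\{i=j\}}-\pi_i)+\frac{15\sqrt\ell}S\ge5\varepsilon_i\mathbf 1_{\{i=j\}}+\frac{5\sqrt\ell}S.$$

Since $\sqrt\ell/S\ge\sqrt i/S=\gamma_i\varepsilon_i$, Lemma 2.4 gives

$$\langle g,x-p\rangle\ge(\mathbf 1_{\{i=j\}}+\gamma_i)\|g\|^2.$$

So (9) holds.

It remains to bound $\|p\|$. A point $x$ has at most one special answer. That answer is given only once $|J(x)|$ queries have been made at $x$, and $\sigma(f)^2\le450|J(x)|/S^2$. Therefore $\|\xi\|^2\le451(n+m)/S^2$. From $S\ge40m/R$ we get $m\le R^2S^2/1600$. Hence $\|\xi\|^2\le\frac34R^2$ and $\|p\|\le R$.

The resulting problem has $\kappa_i\ge\gamma_i$ for all $i$, and $\kappa_j\|v-T_jv\|=2\varepsilon_j$. The method fails.

**Lower bound in (iii).** Put

$$W=\Big\lfloor\frac{m^2R^2}{600\varepsilon^2}\Big\rfloor,\qquad\eta=\frac{2^{1-E}\varepsilon}m,$$

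and suppose that $n\le Em^3R^2/(5000\varepsilon^2)$. Since $m\ge128$ and $R/\varepsilon\ge40$, we have $W-1\ge m^2R^2/(625\varepsilon^2)$. Thus $8n/m+1\le EW$.

Let $e_{l,j}$, for $l\le E$ and $j\le m$, be orthonormal. Let $Y$ be their span and $\Delta=\operatorname{conv}\{\frac R2e_{l,j}\}$. Write $P_\Delta x=\frac R2\sum\pi_{l,j}(x)e_{l,j}$.

A point becomes *mature* when $\lceil m/8\rceil$ indices have been asked at it. At the end we make $v$ mature, if it is not so already. There are then at most $8n/m+1\le EW$ mature points. In order of maturation, we group them into *epochs* $r=1,2,\dots$ of $W$ points each; the last epoch may be shorter. At the end of each epoch some indices are *retired*, as described below.

Suppose that $x$ matures in epoch $r$. Put $\mu_j=\sum_{l\ge r}2^{r-l}\pi_{l,j}(x)$. Let $J(x)$ consist of the indices $i$ that have not been asked at $x$, are not retired, and satisfy $\mu_i\le\frac2m\sum_j\mu_j$. Take one new vector $f$ at $x$. For each $i\in J(x)$, apply Lemma 2.4 with this $f$ and

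$$a=\frac{10\varepsilon}R\sum_{l\ge r}2^{r-l}\Big(e_{l,i}-\frac2m\sum_je_{l,j}\Big).$$

The vectors in parentheses are orthonormal, so $\|a\|\le1$. We assign the special answer $g=2^r\varepsilon d$ to $(i,x)$, whether or not this query is made later. All other queries receive plain answers of a size $\eta_0>0$ with $(n+m)\eta_0^2\le R^2/4$.

We now describe retirement. As long as at most $m/8$ indices are retired,

$$|J(x)|\ge\frac m2-\frac m4-\frac m8=\frac m8.$$

Among any collection of such sets, some index lies in at least one eighth of them. Choosing indices greedily, we find a set that meets all the sets $J(x)$ of an epoch and has at most

$$8\ln W+1\le16\ln(mR/\varepsilon)$$

elements. We retire this set at the end of the epoch. By the hypothesis on $m$, the number of retired indices never exceeds $m/8$.

Let $l$ be the epoch in which $v$ matured, and choose $j\in J(v)$ that was retired at the end of epoch $l$. Put

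$$q=\tfrac R2e_{l,j},\qquad\kappa_j=2^{1-l},\qquad\kappa_i=\frac{2\cdot4^{-E}}m\quad(i\ne j).$$

Since $\gamma_i\le3/(2m)$, all these constants are at least $\gamma_i/4^E$. The new vector chosen when a point matured in epoch $r$ is given the coefficient

$$\sigma(f)=\frac{10\varepsilon}m\,2^{r-l}\,\mathbf 1_{\{r\le l\}}+3\eta.$$

These coefficients can be chosen now because no answer depends on them. Using $E\eta^2\le\varepsilon^2/m^2$, we get

$$\|\xi\|^2\le\frac{R^2}4+\frac{W\varepsilon^2}{m^2}\Big(200\cdot\frac43+18\Big)\le\frac34R^2,$$

so $\|p\|\le R$.

Consider a special answer at $(i,x)$ from epoch $r$. The definition of $J(x)$ gives $\langle a,P_\Delta x\rangle\le0$. Also

$$\langle a,q\rangle=5\varepsilon\,2^{r-l}\,\mathbf 1_{\{r\le l\}}\big(\mathbf 1_{\{i=j\}}-2/m\big).$$

Lemma 2.4 now yields

$$\frac{\langle g,x-p\rangle}{\|g\|^2}\ge2^{1-l}\,\mathbf 1_{\{r\le l,\ i=j\}}+\frac{2\cdot4^{-E}}m.$$

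The index $j$ has no special answers after epoch $l$, so (9) holds for all answers. Finally, $\kappa_j\|v-T_jv\|=2^{1-l}\cdot2^l\varepsilon=2\varepsilon$, and the method fails. $\square$

**Remark 4.2.** The summability in (A3) is necessary in the following sense. Let $\gamma_i\in(0,1]$ be arbitrary weights with $\gamma_i/\sqrt i$ nonincreasing. Suppose that, for every $N$, some blind method achieves

$$\kappa_i\|v-T_iv\|\le\frac R{\gamma_i}\sqrt{\frac iN}\quad\text{for all }i,$$

using at most $\varphi(\Lambda)N$ queries whenever $\sup_i\gamma_i/\kappa_i\le\Lambda$, where $\varphi(\Lambda)=o(\Lambda^2)$. Then $\sum_i\gamma_i<\infty$.

Indeed, let $\Sigma_m=\sum_{i\le m}\gamma_i\ge1$. Take $T_i=I$ and $\kappa_i=1$ for $i>m$, and take $N$ so large that the first $m$ tolerances are at most $R/40$. Then $R^2S^2=N\Sigma_m^2$, and the hard problems in Theorem 4.1(ii) satisfy $\sup_i\gamma_i/\kappa_i\le\Sigma_m$. Hence $\varphi(\Sigma_m)\ge\Sigma_m^2/1000$, which is impossible if $\Sigma_m\to\infty$.

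In this sense, the exponent $3/2+\delta$ in Remark 3.6(ii) cannot be replaced by $3/2$.

## 5. Numerical Example

We first give a family outside the scope of (2). Let $H=C=\ell^2$ with its standard basis $\{e_i\}$, let $G=0$, and take any weights as in Theorem 1.1. Define

$$T_ix=x-\frac i{\gamma_i}\langle x,e_i\rangle e_i.$$

Each $T_i$ is bounded and linear, so $I-T_i$ is demiclosed at zero. It is demimetric with $\kappa_i=\gamma_i/i$, and $\Gamma=\{0\}$. The series $\sum_i\gamma_iT_ix$ diverges at $x=(1/i)_{i\ge1}$, so (2) is not defined there. Theorem 3.3 applies with the same weights. For $\gamma_i=1/(i(i+1))$ we have $K=\sum_i\gamma_i\log_2i<\infty$, so Corollary 3.4 applies as well.

The next example can be checked by hand. Let $H=C=\mathbb R$, $G=0$ and $T_1x=-63x$, so that $\kappa_1=1/64$. Take $\gamma_1=1$, $w=0.9$, $D=1$ and $N=16$. Then $h_1=1/4$, a batch is finished after $16$ moves, and a cycle ends after $32$ moves.

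**Table 1.** The run of Procedure 3.1.

| Cycle | Evaluations of $T_1$ | Threshold $t_1$ | Points $z$ |
|---|---|---|---|
| 1 | 1–16 | 1/4 | 0.9, 0.65, 0.4, 0.15, −0.1, 0.15, … |
| 1 | 17–32 | 1/2 | −0.1, 0.15, … |
| 2 | 33–48 | 1 | 0.9, 0.65, 0.4, 0.15, −0.1, 0.15, … |
| 2 | 49–64 | 2 | −0.1, 0.15, … |
| 3 | 65–80 | 4 | 0.9, 0.65, 0.4, 0.15, −0.1, 0.15, … |
| 3 | 81 | 8 | −0.1 (output) |

Five doublings raise the threshold above $|z-T_1z|=6.4$. The output has normalized residual $0.1$, and the value of $\kappa_1$ was never used.
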